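# Funnel tracking with finite preview for port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel MPC sees the reference only over its prediction horizon. For linear port-Hamiltonian systems of relative degree one, its feasibility is known for integrable funnels. We ask how much input a controller with finite preview needs in order to track all references that could be tracked under a given input bound if they were known in advance. For every bounded Lipschitz funnel known to the controller, an input growing like the cube root of the funnel area suffices, without any preview. For a class of systems containing the planar mass-spring-damper system, no finite preview improves this order, so integrability is necessary for bounded inputs. For funnels that are bounded away from zero, or that vanish with bounded logarithmic derivative, we determine exactly when the input can be kept bounded.

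## I. Introduction

Funnel MPC keeps a tracking error within a prescribed radius $\psi(t)$ by means of a bounded input, see [2], [3]. Its theory rests on stable internal dynamics, which port-Hamiltonian systems often lack.

Könitzer, Kirchhoff and Berger [1] removed this assumption for linear port-Hamiltonian systems of relative degree one. In exchange, they require $\psi\in L^1$ and a condition on the reference. For integrable funnels that condition is necessary (Remark III.3). Their algorithm therefore tracks every reference that any bounded input can track, although it looks ahead only for a finite time. This raises the question whether integrability is a convenience of the proof, or the reason why a finite horizon is enough.

Zeros in the open right half-plane are known to call for knowledge of the future reference, cf. [4], [5]. Port-Hamiltonian systems have no such zeros. Their critical zeros lie on the imaginary axis, where [5] excludes resonance by assumption.

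The closest earlier work comes from computational geometry. Rote [6] studied a pursuer who observes an equally fast evader with bounded error. He showed that their distance grows like $t^{1/3}$ under Euclidean speed limits and stays bounded under polyhedral ones; see [7] for relative errors. Our lower bounds use his idea of two moves that the pursuer cannot tell apart. In tracking, however, the velocity sets rotate, change size and may be degenerate, and an input bound also limits acceleration.

In this note, we prove a cube root bound for pursuit with an arbitrary known sequence of possibly degenerate ellipsoids as velocity sets. For the systems of [1] and every bounded Lipschitz funnel, it yields a causal controller with input $O\big((1+\int_0^t\psi)^{1/3}\big)$. We give conditions under which this order is optimal, whatever the stage cost and the horizon. For the two classes of funnels named in the abstract, we characterize when bounded inputs are possible. Even for a constant funnel, the answer can depend on whether a ratio of two zeros is rational.

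## II. Reminder on the internal dynamics

Let
$$\dot x=(J-R)Qx+Bu,\qquad y=B^\top Qx\in\mathbb R^m,\qquad x(0)=x_0,\tag{1}$$
where $J=-J^\top$, $R=R^\top\ge0$, $Q=Q^\top\ge 0$, and $\Gamma=B^\top QB$ is invertible. We first isolate the lossless part of the internal dynamics.

**Lemma II.1.** *The input-output behaviour of (1) is described by*
$$\dot z=\Omega z+Gy,\qquad \dot s=Ss+F_1y,\qquad u=\Gamma^{-1}\dot y+F_2y+F_3s+G^\top z,\tag{2}$$
*where $\Omega=-\Omega^\top\in\mathbb R^{d\times d}$, the pair $(\Omega,G)$ is controllable, and $S$ is Hurwitz.*

*Proof.* By [1, Lemmas II.4 and II.5] and a linear change of the internal variable $\eta$, the behaviour is that of
$$\begin{pmatrix}\dot y\\ \dot\eta\end{pmatrix}=\mathcal A\begin{pmatrix}\Gamma^{-1}y\\ \eta\end{pmatrix}+\begin{pmatrix}\Gamma u\\0\end{pmatrix},\qquad \mathcal A=\begin{bmatrix}*&P\\K\Gamma&L\end{bmatrix},\qquad \mathcal A+\mathcal A^\top\le0.$$
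If $Lv=i\omega v$ with $\omega\in\mathbb R$, then $(0,v)\in\ker(\mathcal A+\mathcal A^\top)$. Hence $L^\top v=-Lv$ and $Pv=-\Gamma K^\top v$. The span $N$ of the real and imaginary parts of these eigenvectors is thus invariant under $L$ and $L^\top$. Moreover, $L$ is skew on $N$ and Hurwitz on $N^\perp$.

Let $N_0$ be the largest $L$-invariant subspace of $N\cap\ker K^\top$. The component of $\eta$ in $N_0$ is decoupled from all other variables. Take for $z$ and $s$ orthonormal coordinates of $N\cap N_0^\perp$ and $N^\perp$. ∎

Put $G_t=\mathrm e^{-\Omega t}G$. Up to decaying terms, the functions $t\mapsto G_t^\top v$, $v\in\mathbb R^d$, are the inputs that hold the output at zero.

**Definition II.2.** The system is *persistent* if $\inf_{t\ge0}\|G_t^\top v\|>0$ for some $v\in\mathbb R^d$.

**Example II.3.** A force-controlled mass-spring-damper system in $\mathbb R^m$ with velocity output reads
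$$\dot z=y,\qquad \dot y=-z-by+u,\qquad b\ge0.$$
Here $d=m$, $\Omega=0$ and $G=I$, so the system is persistent.

## III. Problem formulation

Fix $\psi\in W^{1,\infty}([0,\infty))$ with $\psi>0$. We write $\Psi(t)=\int_0^t\psi$ for the *funnel area*, and $\Psi(I)=\int_I\psi$ for an interval $I$. The funnel is *regular* if $\dot\psi/\psi$ is bounded, which is automatic when $\inf\psi>0$.

An input $u\in L^\infty_{\rm loc}$ *tracks* a reference $r$ if $\|y(t)-r(t)\|<\psi(t)$ for all $t\ge0$. Let $\mathcal R_M$ be the set of references with $\|r\|_\infty,\|\dot r\|_\infty\le M$ that are tracked by some input with $\|u\|_\infty\le M$.

**Definition III.1.** A *controller for $\mathcal R_M$ with preview $T\in[0,\infty)$* assigns to each $r\in\mathcal R_M$ an input $u_r$ tracking $r$, such that for all $t\ge0$
$$r=\tilde r\text{ on }[0,t+T]\quad\Longrightarrow\quad u_r=u_{\tilde r}\text{ a.e. on }[0,t].$$

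A controller may depend on the system, $x_0$, $M$ and the whole function $\psi$. Since the plant is deterministic, state feedback is included. In particular, consider funnel MPC with horizon $T$, control bound $\Theta$ and a fixed rule for choosing minimizers. If it is recursively feasible on $\mathcal R_M$, then it is such a controller, with $\|u_r\|_\infty\le\Theta$.

Call $e$ *admissible* if it is locally Lipschitz and $\|e(t)\|\le\psi(t)$ for all $t$. To $r$ and $e$ we associate
$$\xi(t)=\int_0^tG_\tau\big(r(\tau)+e(\tau)\big)\,\mathrm d\tau .$$
The positive constants $c,C$ may change from line to line. In Sections III and V they depend only on the system, $x_0$, $\psi$ and $M$.

**Lemma III.2.** *Let $\|r\|_\infty,\|\dot r\|_\infty\le M$.*

*(i) If $u$ tracks $r$ and $e=y-r$, then for $t\ge1$*
$$\|\dot e\|_{L^\infty(0,t)}+\|\xi\|_{L^\infty(0,t)}\le C\big(1+\|u\|_{L^\infty(0,t)}\big).$$

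*(ii) If $\|y(0)-r(0)\|<\psi(0)$ and $e$ is admissible, then $r$ is tracked by an input with*
$$\|u(t)\|\le C\big(1+\|\dot e(t)\|+\|\xi(t)\|\big)\quad\text{a.e.}$$
*Its restriction to $[0,t]$ depends only on the restrictions of $r$ and $e$ to $[0,t]$.*

*Proof.* (i) The signals $y$, $s$ and $\dot\xi$ are bounded, and $G^\top z(\tau)=G_\tau^\top(z(0)+\xi(\tau))$. Multiply the last equation of (2) by $G_\tau$ and integrate the term containing $\dot y$ by parts. For $1\le t'\le t$ this gives
$$\int_{t'-1}^{t'}G_\tau u(\tau)\,\mathrm d\tau=\Big(\int_{t'-1}^{t'}G_\tau G_\tau^\top\mathrm d\tau\Big)\xi(t')+O(1).$$
These Gramians are positive definite and orthogonally similar to each other. This bounds $\xi$, and (2) then bounds $\dot e$.

(ii) Define $u$ by (2) for the output
$$y(t)=r(t)+(1-\mathrm e^{-t})e(t)+\mathrm e^{-t}\frac{\psi(t)}{\psi(0)}\big(y(0)-r(0)\big).$$
It has the right initial value and lies strictly inside the funnel. The difference $y-r-e$ has $L^1$-norm at most $2\|\psi\|_\infty$, so $\|z\|\le C+\|\xi\|$. ∎

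By (i), there is $D>0$ such that every $r\in\mathcal R_M$ has a *witness*. By this we mean an admissible $\bar e$ with
$$\|\dot{\bar e}\|_\infty\le D,\qquad\|\bar\xi\|_\infty\le D,\qquad \bar\xi(t):=\int_0^tG_\tau(r+\bar e)\,\mathrm d\tau.\tag{3}$$
The controller does not know $\bar e$, but $\xi$ tells it the value of $\int_0^tG_\tau(e-\bar e)\,\mathrm d\tau$ up to an error $D$. It thus pursues the witness with imprecise observations.

**Remark III.3.** The reference condition [1, (9)] is equivalent to boundedness of $\int_0^tG_\tau r\,\mathrm d\tau$. By (3), this integral has norm at most $D+\|G\|\Psi(t)$. For $\psi\in L^1$, the feasibility theorem [1, Theorem V.4] therefore covers all of $\mathcal R_M$. For other funnels, the same estimate gives only an input of order $1+\Psi(t)$.

## IV. Pursuit with imprecise observations

Fix $d\ge1$ and $\varrho>0$. Let $\mathcal V$ be the set of convex $1$-Lipschitz functions on $\mathbb R^d$. Let $\mathcal V_\varrho\subset\mathcal V$ consist of those whose gradient is $1/\varrho$-Lipschitz.

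We construct potentials in $\mathcal V_\varrho$ backwards in time. The first lemma raises a potential enough to pay for a wrong move in one direction, while preserving convexity.

**Lemma IV.1.** *Let $V\in\mathcal V_\varrho$, $h>0$ and $\|g\|=1$. There is $U\in\mathcal V$ with $U\ge V$ such that:*

*(i) the integral of $U-V$ over any line parallel to $g$ is at most $64h^3/\varrho$;*

*(ii) for each closed ball $\mathcal B$ of radius $h$ there is $a\in\{\pm1\}$ with*
$$|\partial_gV(x)|+a\,\partial_gV(x)\le h^{-1}(U-V)(\zeta)\qquad\text{for all }x,\zeta\in\mathcal B.$$

*Both $U$ and $a$ depend measurably on $g$.*

*Proof.* Put $H=2h^2/\varrho$. Consider all pairs $\pi=(x_+,x_-)$ with $\|x_+-x_-\|\le2h$ and
$$\mu:=\min\{\partial_gV(x_+),-\partial_gV(x_-)\}>0.$$
Then $\lambda:=\mu\varrho/h\le1$. Let $l_\pm$ be the affine functions tangent to $V$ at $x_\pm$, and let $l$ be their convex combination with $\partial_gl=0$. Set
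$$U_\pi=V+\lambda(l+2H-V)_+=\max\{V,\ (1-\lambda)V+\lambda(l+2H)\}\in\mathcal V.$$
Let $U$ be the supremum of $V$ and all $U_\pi$. Since $l\le V$, we have $U\le V+2H$, and so $U\in\mathcal V$.

(i) We may assume that some pair exists. Parametrize the line by arc length $s$. For each pair, $l$ is constant on the line, and $l_+=l_-=l$ at some point $s_0$. Hence
$$V(s)-l\ge\mu|s-s_0|.$$
In particular, $V$ has a minimum $V_*\ge l$ on the line. The interval $I=\{V\le V_*+2H\}$ has a length $|I|\in(0,\infty)$ and does not depend on the pair.

Suppose that $U_\pi(s)>V(s)$. Then $V_*\le V(s)<l+2H\le V_*+2H$. Thus $s\in I$, and $V-l\le4H$ on $I$, which gives $|I|\le8H/\mu$. Consequently,
$$U_\pi-V\le2H\lambda=4h\mu\le32hH/|I|.$$
So $U-V$ vanishes outside $I$ and has integral at most $32hH$.

(ii) Let $x_\pm$ maximize $\pm\partial_gV$ on $\mathcal B$, and define $\mu$ by the formula above. Take $a=-1$ if $\partial_gV(x_+)\ge-\partial_gV(x_-)$, and $a=1$ otherwise. The left-hand side is then at most $2\max\{\mu,0\}$. If $\mu>0$, we use that $V-l_\pm\le(2h)^2/(2\varrho)=H$ on $\mathcal B$. Hence $U-V\ge\lambda H=2h\mu$ there.

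Finally, $U(x)$ is lower semicontinuous in $g$, and $a$ is determined by comparing two continuous functions of $g$. ∎

The function $U$ need not be smooth, and restoring smoothness raises it further. The next lemma provides a functional for which this second step costs nothing. Let $\nu$ be the probability density proportional to $\exp(-\|x\|/(2\varrho))$, and put
$$E(V)=\int\big(V+\varrho\|\nabla V\|^2\big)\nu\,\mathrm dx.$$

**Lemma IV.2.** *(i) If $U,V\in\mathcal V$ and $V\le U$, then $E(U)\le E(V)+2\int(U-V)\nu\,\mathrm dx$.*

*(ii) Every $V\in\mathcal V$ has a majorant $\mathcal SV\in\mathcal V_\varrho$ with $E(\mathcal SV)\le E(V)$.*

*Proof.* Let $\delta=U-V\ge0$. We have $\|\nabla U\|^2-\|\nabla V\|^2\le2\nabla U^\top\nabla\delta$. Integrate by parts, which the exponential decay of $\nu$ permits, and use $|\nabla U^\top\nabla\nu|\le\nu/(2\varrho)$. This gives
$$E(U)-E(V)\le2\int\delta\nu\,\mathrm dx-2\varrho\int\delta\nu\,\mathrm d(\Delta U).\tag{4}$$
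The distributional Laplacian $\Delta U$ is a non-negative measure, so (i) follows.

For (ii), let $\chi(x)=\|x\|^2/(2\varrho)$ and $U=\chi-\operatorname{conv}(\chi-V)$, where $\operatorname{conv}$ denotes the convex envelope. Explicitly,
$$U(x)=\max\sum_i\lambda_i\big(V(x+o_i)-\chi(o_i)\big),$$
where the maximum runs over all finite convex combinations with $\sum_i\lambda_io_i=0$. It is attained because $\chi-V$ is continuous and superlinear.

This formula shows that $U\ge V$ and $U\in\mathcal V$. As $U$ and $\chi-U$ are both convex, $U\in\mathcal V_\varrho$. If $U(x)>V(x)$, then $\chi-U$ is affine on an open segment through $x$. The Hessian of $U$ at $x$, if it exists, is then non-negative and takes the value $1/\varrho$ in one direction. Thus $\Delta U\ge1/\varrho$ a.e. on $\{\delta>0\}$, and (4) gives $E(U)\le E(V)$. ∎

**Proposition IV.3.** *Let $A_1,\dots,A_N\in\mathbb R^{d\times m}$ and $D_1>0$ satisfy $m\|A_k\|\le D_1$. There are maps $W_k$ from $\mathbb R^d$ to the closed unit ball of $\mathbb R^m$ with the following property. Whenever $\zeta_0=0$ and*
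$$\zeta_k=\zeta_{k-1}+A_k\big(W_k(\xi_k)-\bar w_k\big)+b_k,\qquad\|\bar w_k\|\le1,\qquad\|\xi_k-\zeta_{k-1}\|\le D_1,$$
*we have, with $C$ depending only on $d$ and $m$,*
$$\max_k\|\zeta_k\|\le C\Big(\varrho+\frac{D_1^2}{\varrho^2}\sum_k\|A_k\|\Big)+\sum_k\|b_k\|.$$

*Proof.* Let $\mathrm d\vartheta$ be the rotation invariant measure on the unit sphere of $\mathbb R^m$ with $\int|v^\top\vartheta|\,\mathrm d\vartheta=\|v\|$ for all $v$. Its mass is at most $m$, since $|\vartheta_1|\ge\vartheta_1^2$.

Put $h=3D_1$ and $V_N=\mathcal S\|\cdot\|$. Given $V_k$, apply Lemma IV.1 in the direction of $A_k\vartheta$, omitting those $\vartheta$ with $A_k\vartheta=0$. This gives $U_\vartheta$, and a sign $a_\vartheta(\xi)$ for the ball centred at $\xi$. Define
$$W_k(\xi)=\int a_\vartheta(\xi)\,\vartheta\,\mathrm d\vartheta,\qquad \tilde V_k=V_k+\frac1h\int\|A_k\vartheta\|(U_\vartheta-V_k)\,\mathrm d\vartheta,\qquad V_{k-1}=\mathcal S\tilde V_k.$$
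The normalization of $\mathrm d\vartheta$ gives $\|W_k\|\le1$. The function $\tilde V_k$ lies in $\mathcal V$, because it is a convex combination of $V_k$ and the $U_\vartheta$.

Both $\zeta_{k-1}$ and $x=\zeta_k-b_k$ are within distance $h$ of $\xi_k$. With $p=A_k^\top\nabla V_k(x)$, convexity and Lemma IV.1(ii) yield
$$V_k(x)-V_k(\zeta_{k-1})\le p^\top W_k(\xi_k)+\|p\|=\int\big(a_\vartheta(\xi_k)\, p^\top\vartheta+|p^\top\vartheta|\big)\mathrm d\vartheta\le(\tilde V_k-V_k)(\zeta_{k-1}).$$
Hence $V_k(\zeta_k)\le V_{k-1}(\zeta_{k-1})+\|b_k\|$. Since $V_k\ge\|\cdot\|$, it remains to bound $V_0(0)$.

On each line parallel to a unit vector $g$, the density $\nu$ is largest where the line meets $g^\perp$. Moreover, $\int_{g^\perp}\nu=C/\varrho$. Lemma IV.1(i) therefore gives $\int(U_\vartheta-V_k)\nu\,\mathrm dx\le Ch^3/\varrho^2$. By Lemma IV.2,
$$E(V_{k-1})\le E(V_k)+CD_1^2\|A_k\|/\varrho^2,\qquad E(V_N)\le E(\|\cdot\|)=(2d+1)\varrho.$$
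Finally, $V_0(0)\le\int V_0\nu\,\mathrm dx\le E(V_0)$ by Jensen's inequality. ∎

## V. Tracking without preview

The moves $W_k$ jump, whereas the input has to pay for $\dot e$. We therefore interpolate on a grid whose width balances $\dot e$ against the interpolation error.

**Theorem V.1.** *For every system (1), every positive $\psi\in W^{1,\infty}$ and every $M$, there is a controller for $\mathcal R_M$ with preview $0$ such that*
$$\|u_r(t)\|\le C\big(1+\Psi(t)\big)^{1/3}\qquad\text{for all }r\in\mathcal R_M\text{ and a.e. }t\ge0.$$

*Proof.* Put $\Lambda=(1+\Psi)^{1/3}$. By Lemma III.2(ii), it suffices to choose an admissible $e$ causally with $\|\dot e\|+\|\xi\|\le C\Lambda$. If $d=0$ or $\psi\in L^1$, take $e=0$. Otherwise, let
$$t_0=0,\qquad t_{k+1}=t_k+h_k,\qquad h_k=\frac{\psi(t_k)}{2(1+\|\dot\psi\|_\infty)\Lambda(t_k)}.$$
The steps are bounded, and $t_k\to\infty$ because $\psi/\Lambda$ is continuous and positive. On $[t_{k-1},t_{k+1}]$, both $\psi$ and $\Lambda$ vary by a bounded factor. In particular, $h_{k-1}$ and $h_k$ are comparable.

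Let $\phi_k$, $k\ge1$, be the piecewise linear hat functions of the grid. We take
$$e=\psi\sum_{k\ge1}\phi_kw_k,\qquad\|w_k\|\le1,$$
where $w_k$ is chosen at time $t_{k-1}$. Then $e$ is admissible and $\|\dot e\|\le C\Lambda$.

For a witness $\bar e$, put
$$\zeta_k=\sum_{i=1}^k\int\phi_iG_t(\psi w_i-\bar e)\,\mathrm dt.$$
By (3), whatever the $w_i$ are,
$$\|\xi(t)-\zeta_k\|\le C_1\qquad\text{for }t\in[t_k,t_{k+1}],\ k\ge0.\tag{5}$$
Set
$$\alpha_k=\int\phi_k\psi,\qquad A_k=\int\phi_k\psi G_t,\qquad \bar w_k=\alpha_k^{-1}\int\phi_k\bar e.$$
Then $\|\bar w_k\|\le1$ and $\zeta_k-\zeta_{k-1}=A_k(w_k-\bar w_k)+b_k$, where
$$b_k=\int\phi_k\,(G_t-G_{t_k})(\psi\bar w_k-\bar e)\,\mathrm dt.$$
Here we used that $\psi\bar w_k-\bar e$ has mean zero with respect to $\phi_k$. This function is also $C$-Lipschitz, so it is $O(h_k)$ on the support of $\phi_k$. Therefore
$$\|b_k\|\le Ch_k^3\le C\alpha_k/\Lambda(t_k)^2.$$

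Split the indices into the finite blocks $I_j=\{k\ge1:2^j\le\Lambda(t_k)<2^{j+1}\}$. We have $\sum_{I_j}\alpha_k\le C8^j$, and hence
$$\sum_{I_j}\|A_k\|\le C8^j,\qquad\sum_{I_j}\|b_k\|\le C2^j.$$
On each non-empty block, apply Proposition IV.3 with $\varrho=2^j$ and $D_1=\max\{2C_1,\,m\sup_k\|A_k\|\}$. The matrices $A_k$, and thus the maps $W_k$, do not depend on $r$. With $k_0=\min I_j-1$, choose
$$w_k=W_k\big(\xi(t_{k-1})-\xi(t_{k_0})\big).$$
By (5), the proposition applies to $\zeta_k-\zeta_{k_0}$ and bounds its norm by $C2^j$. Summing over the blocks and using (5) again gives $\|\xi\|\le C\Lambda$. ∎

In two further cases the input need not grow at all. Let $\operatorname{sat}$ denote the projection onto the closed unit ball.

**Theorem V.2.** *Suppose that $d\le1$, or that $\inf\psi>0$ and the system is not persistent. Then every $\mathcal R_M$ has a controller with preview $0$ and $\sup_r\|u_r\|_\infty<\infty$.*

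*Proof.* The case $d=0$ is settled by $e=0$. Otherwise we define $e$ by a Lipschitz feedback of $\xi$, a smoothed form of dry friction. As $\dot\xi$ is bounded, so is $\dot e$, and it suffices to bound $\xi$.

For $d=1$ we have $\Omega=0$. Take $e=-\psi\operatorname{sat}(\xi)G^\top/\|G\|$. Then $\xi-\bar\xi$ does not increase while $\xi\ge1$, and does not decrease while $\xi\le-1$. Hence $|\xi|\le1+2D$.

In the remaining case, let $\psi_0=\inf\psi$ and $h=\psi_0/(2D)$. For a unit vector $v$, put $f(t)=G_t^\top v$ and
$$\rho=\psi\|f\|+f^\top\bar e\ge0.$$
Controllability gives $\int_t^{t+h}\|f\|\ge c_1>0$, uniformly in $t$ and $v$. Since $\bar e$ is $D$-Lipschitz,
$$\int_t^{t+h}\rho\ \ge\ \frac{\psi_0c_1}2-\|\psi\|_\infty\Big\|G_t^\top\int_0^h\mathrm e^{\Omega\tau}v\,\mathrm d\tau\Big\|.$$
As the system is not persistent, the right-hand side exceeds $c_2=\psi_0c_1/4$ for some $t\ge0$. By compactness of the unit sphere, we can achieve $t+h\le\ell$ with $\ell$ independent of $v$. A time shift of $f$ amounts to a rotation of $v$. Thus $\int_I\rho\ge c_2$ on every interval $I$ of length $\ell$.

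Choose $n\in\mathbb N$ with $nc_2\ge2D+3$, put $\delta=1/(n\ell\|\psi\|_\infty)$, and let
$$e=-\psi\operatorname{sat}(\hat f/\delta),\qquad\hat f=\frac{G_t^\top\xi}{1+\|\xi\|}.$$
Then $\hat f^\top e+\psi\|\hat f\|\le\delta\psi$. For $v=\xi(t)/\|\xi(t)\|$, we have $\|\hat f-f\|\le C/\|\xi(t)\|$ on $[t,t+n\ell]$. Hence
$$v^\top\big(\xi(t+n\ell)-\xi(t)\big)\le2D+\int_t^{t+n\ell}\big(f^\top e+\psi\|f\|-\rho\big)\le-2+\frac C{\|\xi(t)\|}.$$
It follows that $\|\xi(t+n\ell)\|^2\le\|\xi(t)\|^2-4\|\xi(t)\|+C$. So $\xi$ is bounded, uniformly in $r$. ∎

## VI. Loss of recursive feasibility

We now construct references that defeat a given controller. As in [6], two witnesses explain the same reference for a long time, and we keep the one that the controller has followed less well. The constants in this section do not depend on $M$, $T$, the controller, or the parameters $\varepsilon$, $\theta$ and $I$ below.

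**Lemma VI.1.** *Let $\psi\notin L^1$ and $\kappa\ge0$. Let $\theta\mapsto p_\theta$ be a smooth map from $\mathbb R^k$ to $\mathbb R^d$, and put $f_\theta(t)=G_t^\top p_\theta$. Suppose that for each small $\varepsilon>0$ there are $t_\varepsilon\ge0$ and functions $e_\theta$ on $[t_\varepsilon,\infty)$, $\|\theta\|\le1$, with $\|e_\theta\|\le\psi$ and Lipschitz constant at most $C$. For a coordinate vector $q\in\mathbb R^k$, write*
$$p^\pm=p_\theta\pm\varepsilon\partial_qp_\theta,\qquad\gamma=-\psi\|f_\theta\|-\tfrac12\sum_\pm(p^\pm)^\top G_te_{\theta\pm\varepsilon q}.$$
*Assume that for $\|\theta\|\le3/4$ and all bounded intervals $I\subset[t_\varepsilon,\infty)$:*

*(a) $\int_I\big(\psi\|f_\theta\|+f_\theta^\top e_\theta\big)\le C\varepsilon^2(1+|I|)$;*

*(b) $\big\|\int_IG_t(e_{\theta+\varepsilon q}-e_{\theta-\varepsilon q})\big\|\le C\big(1+\varepsilon^{1+\kappa}\Psi(I)\big)$ for every $q$;*

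*(c) $\int_I\gamma\ge c\,\varepsilon^{2+\kappa}\Psi(I)-C\varepsilon$ for some $q$.*

*Then there is $M_0$ such that every controller with finite preview for $\mathcal R_M$, $M\ge M_0$, has an unbounded input $u_r$ for some $r\in\mathcal R_{M_0}$. If moreover $\Psi(t_\varepsilon)\le C\varepsilon^{-3}$, then*
$$\|u_r\|_{L^\infty(0,t)}\ge c\,\Psi(t)^{1/(3+\kappa)}\qquad\text{for all large }t.$$

*Proof.* We construct $r$ together with a witness $\bar e$.

*Resets and epochs.* A *reset* on $[t,t+1]$ continues $r$ so that $r+\bar e$ and $\bar\xi$ vanish at $t+1$. To achieve this, interpolate $r+\bar e$ linearly to zero and add $(\tau-t)(t+1-\tau)G_\tau^\top v$ with a suitable $v$. By controllability, this is possible with $r+\bar e$ and its derivative bounded by $C(\|\bar\xi(t)\|+\|(r+\bar e)(t)\|)$.

Start with $r(0)=y(0)$, $\bar e=0$ and a reset. Then run *epochs* with $\varepsilon=2^{-j}$, $j=j_0,j_0+1,\dots$, where $j_0$ is large and $2^{-j_0}T\le1$.

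Between epochs, put $r=-\bar e$, so that $\bar\xi=0$. There we fade $\bar e$ to zero, wait until time $t_\varepsilon$ if necessary, and fade it to the new function $e_0$. Fading means convex interpolation during one unit of time. Each epoch starts with $\theta=0$ and consists of rounds.

*A round.* It starts at a time $t_0$ with $\|\theta\|<1/2$, $\bar\xi(t_0)=0$ and $\bar e(t_0)=-r(t_0)=e_\theta(t_0)$. With a constant $K_0$ fixed below, define $t_1$ by
$$\Psi([t_0+1,t_1])=K_0\,\varepsilon^{-1-\kappa},$$
and take $q$ from (c) for this interval. Let $\bar e^\pm$ fade from $e_\theta$ to $e_{\theta\pm\varepsilon q}$ and then follow the latter. Put
$$r=-\tfrac12(\bar e^++\bar e^-)\quad\text{on }[t_0,t_1+T].$$
Select a sign, set $\bar e=\bar e^\pm$ and $\theta'=\theta\pm\varepsilon q$, and finish with a reset on $[t_1+T,t_1+T+1]$. The next round starts with $\theta'$.

Before the reset, $\bar\xi(t)=\pm\frac12\int_{t_0}^tG_\tau(\bar e^+-\bar e^-)\,\mathrm d\tau$. By (b) and $\varepsilon T\le1$, its norm is at most $C(1+K_0)$. Lemma III.2(ii) thus gives $r\in\mathcal R_{M_0}$, with $M_0$ independent of $T$ and of the signs. This holds whether we continue forever or fade out for good after some round. By Definition III.1, the controller's error $e$ on $[0,t_1]$ is therefore determined before the sign is selected.

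*Selecting the sign.* Let $\zeta(t)$ be the integral of $G_\tau(e-\bar e)$ from the start of the epoch to $t$. Consider the score
$$Z=p_\theta^\top\zeta(t_0)-\|\theta\|^2/\varepsilon.$$
The two candidates $\zeta^\pm$ satisfy
$$\tfrac12\sum_\pm(p^\pm)^\top\zeta^\pm(t_1)=p_\theta^\top\zeta(t_0)+\int_{t_0}^{t_1}\Big(f_\theta^\top e-\tfrac12\sum_\pm(p^\pm)^\top G_t\bar e^\pm\Big)\mathrm dt.$$
Since $f_\theta^\top e\ge-\psi\|f_\theta\|$, the integrand is at least $\gamma$ on $[t_0+1,t_1]$. The integral over $[t_0,t_0+1]$ is at least $-C\varepsilon$ by (a), because $p_\theta$, $p^\pm$ and $p_{\theta\pm\varepsilon q}$ are within $C\varepsilon$ of each other. The mean of $\|\theta\pm\varepsilon q\|^2$ is $\|\theta\|^2+\varepsilon^2$. By (c), we can thus select the sign so that
$$(p^\pm)^\top\zeta(t_1)-\|\theta'\|^2/\varepsilon\ge Z+(cK_0-C)\varepsilon.$$

If $\|\zeta(t_1)\|\le1/\varepsilon$, replacing $p^\pm$ by $p_{\theta'}=p^\pm+O(\varepsilon^2)$ costs at most $C\varepsilon$. During the rest of the round, $p_{\theta'}^\top\zeta$ decreases by at most $C\varepsilon^2(T+2)\le C\varepsilon$, again by (a). None of these constants depends on $K_0$. Fix $K_0$ so large that the score increases by at least $\varepsilon$ in every round during which $\|\zeta\|\le1/\varepsilon$.

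*Ending an epoch.* Stop after the first round in which $\|\zeta\|$ exceeds $1/\varepsilon$, or $\|\theta'\|\ge1/2$, or the number of rounds reaches $\varepsilon^{-2}$. The initial score is zero. So if the first event has not occurred, then $p_{\theta'}^\top\zeta\ge1/(4\varepsilon)$ at the end. In all cases, $\|\zeta\|\ge c/\varepsilon$ at some time in the epoch.

Let $\tau_j$ be the end of epoch $j$. The function $\zeta$ is an increment of $\xi-\bar\xi$, and $\bar\xi$ is bounded. Lemma III.2(i), applied with $M_0$, gives
$$\|u_r\|_{L^\infty(0,\tau_j)}\ge c2^j\qquad\text{for large }j.$$
The rounds of an epoch use an area of at most $C\varepsilon^{-3-\kappa}$. If $\Psi(t_\varepsilon)\le C\varepsilon^{-3}$, it follows that $\Psi(\tau_{j+1})\le C2^{(3+\kappa)j}$. This gives the stated rate for $t\in[\tau_j,\tau_{j+1}]$. ∎

**Theorem VI.2.** *Let $d\ge2$ and $\psi\notin L^1$. In each of the following cases there is $M_0$ such that every controller with finite preview for $\mathcal R_M$, $M\ge M_0$, has an unbounded input $u_r$ for some $r\in\mathcal R_{M_0}$:*

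*(i) the system is persistent and $\operatorname{rk}G\ge2$;*

*(ii) $\psi$ is regular and tends to zero;*

*(iii) $\psi$ is regular and the system is persistent.*

*In case (i), and in case (ii) if $\psi^3\Psi$ is bounded, $r$ can be chosen with*
$$\|u_r\|_{L^\infty(0,t)}\ge c\,\Psi(t)^{1/3}\qquad\text{for all large }t.$$
*In case (iii), this holds with the exponent $1/5$.*

*Proof.* We verify the hypotheses of Lemma VI.1.

(i) Choose $v$ with $\inf_t\|G_t^\top v\|\ge1+\|G\|$. Take $k=d$, $\kappa=0$, $t_\varepsilon=0$ and
$$p_\theta=v+\theta,\qquad e_\theta=-\psi f_\theta/\|f_\theta\|.$$
The integrand in (a) vanishes. The Lipschitz bound and (b) follow from $\|f_\theta\|\ge1$. With $\Pi_t$ the orthogonal projection onto $f_\theta(t)^\perp$,
$$\gamma=\psi\Big(\tfrac12\sum_\pm\|f_\theta\pm\varepsilon G_t^\top q\|-\|f_\theta\|\Big)=\psi\Big(\frac{\varepsilon^2\|\Pi_tG_t^\top q\|^2}{2\|f_\theta\|}+O(\varepsilon^3)\Big).$$
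The sum of $\|\Pi_tG_t^\top q\|^2$ over all $q$ is at least the square of the second largest singular value of $G$. This proves (c).

For (ii) and (iii), we may assume that (i) does not apply. Then $\Omega\ne0$, since $\Omega=0$ implies persistence and $\operatorname{rk}G=d$. Let $v\neq0$ lie in an invariant plane on which $\Omega$ has eigenvalues $\pm i\omega$, $\omega>0$. Then
$$G_t^\top v=a\cos\omega t+b\sin\omega t\not\equiv0.$$
If $a$ and $b$ were linearly independent, (i) would apply. After scaling and rotating $v$, the vectors $v_\theta=\mathrm e^{-\Omega\theta/\omega}v$ therefore satisfy
$$G_t^\top v_\theta=\mathbf n\cos\varphi,\qquad\varphi=\omega t-\theta,$$
with a fixed unit vector $\mathbf n$.

In both cases we take $k=1$ and use two consequences of regularity. On an interval of length $O(\varepsilon)$, $\psi$ varies by a factor $1+O(\varepsilon)$. The sum of $\psi$ over the points in $I$ of a progression with step $\pi/\omega$ or $2\pi/\omega$ lies between $c\Psi(I)-C$ and $C\Psi(I)+C$.

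(ii) Take $\kappa=0$, $t_\varepsilon=\sup\{t:\psi(t)\ge\varepsilon\}$ and
$$p_\theta=v_\theta,\qquad e_\theta=-\psi\operatorname{sat}(\varepsilon^{-1}\cos\varphi)\,\mathbf n.$$
The Lipschitz bound holds because $\psi\le\varepsilon$ after $t_\varepsilon$. The integrands in (a)–(c) vanish outside the windows $\varphi\equiv\pi/2-\varepsilon s\pmod\pi$, $|s|\le3$. Inside them, the first two are $O(\varepsilon\psi)$ and $O(\psi)$, which gives (a) and (b). Moreover,
$$\gamma=\varepsilon\psi\Big(\tfrac12\sum_\pm(s\pm1)\operatorname{sat}(s\pm1)-|s|+O(\varepsilon^2)\Big).$$
The bracket has integral $2/3+O(\varepsilon^2)$ over $[-3,3]$. So each complete window contributes at least $c\varepsilon^2\psi$, and the at most two incomplete ones contribute $O(\varepsilon^2)$. This proves (c). If $\psi^3\Psi$ is bounded, then $\psi(t_\varepsilon)=\varepsilon$ gives $\Psi(t_\varepsilon)\le C\varepsilon^{-3}$.

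(iii) Here $\operatorname{im}G^\top=\mathbb R\mathbf n$. By persistence, some $\mathbf n^\top G_t^\top w$ has constant sign and is bounded away from zero. The time average of $\mathrm e^{\Omega t}w$ is thus, after scaling, a vector $v_*\in\ker\Omega$ with $G_t^\top v_*=\mathbf n$. Take $\kappa=2$, $t_\varepsilon=0$ and
$$p_\theta=v_*-v_\theta,\qquad e_\theta=-\psi\big(1-\beta(\varphi)\big)\mathbf n,\qquad\beta(\varphi)=\big(\varepsilon/2-\operatorname{dist}(\varphi,2\pi\mathbb Z)\big)_+.$$
These functions are uniformly Lipschitz. The integrand in (a) is $\psi\beta(\varphi)(1-\cos\varphi)=O(\varepsilon^3)$.

The integrand in (b) is $\psi G_t\mathbf n\,(\beta(\varphi-\varepsilon)-\beta(\varphi+\varepsilon))$. It is supported in the windows $\operatorname{dist}(\varphi,2\pi\mathbb Z)\le3\varepsilon/2$. On each of them, the last factor has mean zero and $L^1$-norm $O(\varepsilon^2)$, while $\psi G_t$ varies by $O(\varepsilon\psi)$. A complete window thus contributes $O(\varepsilon^3\psi)$, and (b) follows.

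Finally,
$$\gamma=-\frac\psi2\sum_\pm\beta(\varphi\mp\varepsilon)\big(1-\cos\varphi\mp\varepsilon\sin\varphi\big).$$
Where $\beta(\varphi\mp\varepsilon)\ne0$, the last factor is at most $-3\varepsilon^2/8+O(\varepsilon^4)$. So $\gamma\ge0$, and each complete window contributes at least $c\varepsilon^4\psi$. This proves (c). ∎

We say that *finite preview suffices* if every $\mathcal R_M$ has a controller with finite preview all of whose inputs are bounded. Theorems V.1, V.2 and VI.2 combine to the following characterization.

**Corollary VI.3.** *Consider a system (1) and a positive $\psi\in W^{1,\infty}$.*

*(i) If the system is persistent and $\operatorname{rk}G\ge2$, then finite preview suffices if, and only if, $\psi\in L^1$.*

*(ii) If $\psi$ is regular and tends to zero, then finite preview suffices if, and only if, $\psi\in L^1$ or $d\le1$.*

*(iii) If $\inf\psi>0$, then finite preview suffices if, and only if, $d\le1$ or the system is not persistent.*

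*In the positive cases no preview is needed. In the negative cases, no choice of stage cost, time shift, horizon and control bound makes funnel MPC recursively feasible for all $r\in\mathcal R_{M_0}$.*

**Remark VI.4.** The obstruction also affects references that can be tracked with a safety margin, say with $\|e\|\le(1-\mu)\psi$. In Theorem VI.2(i), replace $e_\theta$ by $(1-\mu)e_\theta$. This changes the integrands in (a) and (c) by $O(\mu\psi)$, so (a)–(c) remain valid for $\varepsilon^2\ge C\mu$. A single epoch with $\varepsilon$ of order $\sqrt\mu$ shows that, for fixed $T$ and small $\mu$, a control bound for these references must be at least $c\mu^{-1/2}$.

## VII. Examples

Let $\psi(t)=(1+t)^{-\alpha}$ with $\alpha\ge0$.

For the mass-spring-damper system of Example II.3 on a line, bounded inputs are possible for every $\alpha$. In the plane, they are possible only for $\alpha>1$. The optimal worst-case input then has order $t^{(1-\alpha)/3}$ for $\alpha<1$, and order $(\log t)^{1/3}$ for $\alpha=1$.

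Next, consider an actuated mass carrying an undamped vibration absorber of frequency $\omega>0$:
$$\dot y=-z_1+u,\qquad\dot z_1=y-\omega z_2,\qquad\dot z_2=\omega z_1.$$
Here $d=2$ and $G_t^\top v$ is a sinusoid, so the system is not persistent. Finite preview suffices for $\alpha=0$ and for $\alpha>1$, but not in between. For $1/4\le\alpha\le1$, the function $\psi^3\Psi$ is bounded, and the optimal order is again $\Psi^{1/3}$.

Finally, take two uncoupled copies of this system, with frequencies $\omega_1,\omega_2$ and the common funnel $\psi\equiv1$. Then $\operatorname{rk}G=2$ and
$$G_t^\top v=\big(a_1\cos(\omega_1t-\theta_1),\ a_2\cos(\omega_2t-\theta_2)\big),$$
with arbitrary amplitudes and phases. Evaluate the second phase at the zeros of the first cosine.

If $\omega_2/\omega_1$ is irrational, these values are dense modulo $\pi$. The system is not persistent, and a causal controller with bounded input exists.

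If the ratio is rational, there are finitely many such values, and $\theta_2$ can be chosen so that the cosines have no common zero. By periodicity the system is persistent. Every controller with finite preview then needs inputs of order $t^{1/3}$.

## VIII. Conclusion

For linear port-Hamiltonian systems of relative degree one, not knowing the future reference costs at most the cube root of the funnel area in input size. For persistent systems with $\operatorname{rk}G\ge2$ this order is exact. For these systems, the integrability assumption of [1] is precisely what allows a finite horizon to serve all trackable references.

We have not determined the exact growth rate in two situations where the input was shown to be unbounded. For persistent systems with $\operatorname{rk}G=1$ and $d\ge2$ in a constant funnel, the exponent lies between $1/5$ and $1/3$. Outside case (i) of Theorem VI.2, the rate also remains open for regular funnels that vanish so slowly that $\psi^3\Psi$ is unbounded.

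## References

[1] L. Könitzer, J. Kirchhoff, and T. Berger, "Funnel MPC for port-Hamiltonian systems," arXiv:2611.08015, 2026.

[2] T. Berger, D. Dennstädt, A. Ilchmann, and K. Worthmann, "Funnel model predictive control for nonlinear systems with relative degree one," *SIAM J. Control Optim.*, vol. 60, 2022.

[3] D. Dennstädt, "Model predictive control for output tracking with prescribed performance," arXiv:2602.22458, 2026.

[4] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[5] T. Berger, "Tracking with prescribed performance for linear non-minimum phase systems," *Automatica*, vol. 115, 2020; arXiv:1912.02033.

[6] G. Rote, "Pursuit-evasion with imprecise target location," in *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[7] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573, 2013.
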